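# Probing for Binary MRFs Is Bounded by a Subspace Relaxation but by No Polynomial-Size LP or SDP

Claude

*Autonomous unpublished manuscript*

## Abstract

*Roof duality (QPBO) labels part of a binary pairwise MRF by solving a small linear program. Its extension by "probing" (QPBOP) calls this program repeatedly and often labels many more nodes. We ask whether some tighter relaxation accounts for what probing achieves. We consider QPBOP with strongly persistent labelings, and LP and SDP relaxations whose constraints do not depend on the energy.*

*First, we construct energies on $N$ nodes that QPBOP solves in two passes, in any probing order. To be exact on all of them, an LP needs size $2^{\Omega(N)}$, which is optimal, and the Lasserre hierarchy needs level $\Omega(\sqrt N)$. Using a recent lemma of Kothari and Lin, we show that an SDP needs size $2^{N^{1/2-o(1)}}$. The same bounds hold on 8-connected grids with $\sqrt N$ in place of $N$.*

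*Second, we give a relaxation that does bound probing. It replaces binary labels by linear subspaces. As a consequence, there is an 18-node energy such that probing solves no energy that reduces to it when some nodes are fixed to optimal values.*

## 1. Introduction

Many inference problems for Markov random fields (MRFs) reduce to minimizing an energy

$$E(\mathbf x)=\theta_0+\sum_{p\in\mathcal V}\theta_px_p+\sum_{(p,q)\in\mathcal E}\theta_{pq}x_px_q,\qquad \mathbf x\in\{0,1\}^{\mathcal V},\tag{1}$$

on a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes. The problem is NP-hard. The roof duality method [9], known in vision as QPBO, solves a linear programming (LP) relaxation of (1) and returns part of an optimal labeling.

**Probing** Boros, Hammer and Tavares [3] proposed fixing one node to each of its labels, running QPBO in both cases, and using the two results to simplify the energy. Rother, Kolmogorov, Lempitsky and Szummer [20] gave a fast implementation, called QPBOP. It found global minima of many vision problems on which QPBO failed.

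QPBO is described completely by its relaxation, but no such description is known for QPBOP. A probe conditions on one node and then reasons about pairs. One might therefore expect QPBOP to be dominated by the LP with all triplet constraints, or at least by a fixed level of a standard hierarchy. We ask whether this is so, and if not, what does limit the method.

**Our contributions** We give a family of energies that QPBOP solves in every probing order, with or without directed constraints. The table shows what a relaxation needs in order to come within 1 of the minimum on all of these integer-valued energies. Its constraints may depend on the graph but not on the energy.

| Relaxation | Complete graph | 8-connected square grid |
|---|---|---|
| Sherali–Adams, cluster size | $\Omega(N)$ | $\Omega(\sqrt N)$ |
| any LP, size | $2^{\Omega(N)}$ | $2^{\Omega(\sqrt N)}$ |
| Lasserre, level | $\Omega(\sqrt N)$ | $\Omega(N^{1/4})$ |
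| any semidefinite program (SDP), size | $2^{N^{1/2-o(1)}}$ | $2^{N^{1/4-o(1)}}$ |

The first two rows are optimal up to the hidden constants, since the junction tree LP attains them. The last row relies on a lemma from the preprint [12].

Second, we show that every probing operation remains valid when the labels 0 and 1 are generalized to subspaces of $\mathbb R^D$. This gives a relaxation whose value is never exceeded by the roof dual bound after probing. It also shows that Kochen–Specker configurations obstruct probing, however many nodes surround them.

**Related work** Shekhovtsov [22] showed that several partial optimality methods, including QPBO, are explained by the standard LP relaxation. Lev-Ran, Arkhipov and Kolmogorov [16] showed that the information from a failed singleton arc consistency test can be recovered by adding triplets. Our first result rules out an account of QPBOP of either kind. We know of no earlier separation between QPBOP and the hierarchies. There is an analogy in propositional logic, where rules that discard some solutions can be much stronger than resolution [10].

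Lower bounds on the size of relaxations are known for the class of all energies and for NP-hard subclasses [4, 8, 12, 14, 18]. Matching is the classical tractable problem that needs exponential LPs [21]. These results do not say whether the instances solved by probing are hard. Our construction embeds the function $(t-1)(t-2)$, whose sum-of-squares degree was studied in [11, 13, 15]. Our subspace labelings extend the projective packings of graphs [19].

## 2. Roof Duality, Probing and Relaxations

### 2.1. Properties of QPBO

The LP relaxation of (1) replaces $x_p$ by $z_p\in[0,1]$, and $x_px_q$ by a variable

$$\mu_{pq}\in[\max(0,z_p+z_q-1),\ \min(z_p,z_q)].\tag{2}$$

Let $\bar E(\mathbf z)$ be the minimum of the objective over $\mu$. The *roof dual bound* is $\min\bar E$. It is attained at a *half-integral* point, i.e. one with entries in $\{0,\frac12,1\}$.

We write $\mathbf x=\mathrm{QPBO}(E)$ for the strongly persistent partial labeling, and $\mathrm{dom}(\mathbf x)$ for its set of labeled nodes. The following properties are standard [2, 9]. The third is the complementary slackness condition of [20, Prop. 7(c)].

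**[P1]** *Node $p$ gets label $i$ if and only if every half-integral minimizer of $\bar E$ has $z_p=i$.*

**[P2]** *If overwriting a labeling $\mathbf y$ by $\mathbf x$ on $\mathrm{dom}(\mathbf x)$ changes $\mathbf y$, then it strictly decreases the energy.*

**[P3]** *Suppose $\mathbf x$ is zero on $U=\mathrm{dom}(\mathbf x)$. Then $E$ is a sum of terms not involving $U$ and of non-negative multiples of $x_q$, $x_qx_r$ and $x_q(1-x_r)$ with $q\in U$.*

### 2.2. Runs of QPBOP

We follow [20, Sec. 3.1]. The *state* consists of a set $\mathcal V'\subseteq\mathcal V$ of remaining nodes, an energy $E'$ on $\mathcal V'$, and an affine map $f$ that extends labelings of $\mathcal V'$ to $\mathcal V$. Under $f$, each removed node is a constant, a remaining variable, or its negation. Initially $\mathcal V'=\mathcal V$ and $E'=E$. There are two operations.

- **Labeling step.** Compute $\mathrm{QPBO}(E')$ and fix the labeled nodes.
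- **Probe at $p$.** For $i=0,1$ compute $\mathbf x^i=\mathrm{QPBO}(E'[p\leftarrow i])$, where $E'[p\leftarrow i]$ is $E'$ with $x_p$ fixed to $i$. Remove each $q\ne p$ labeled in both cases by substituting $x_q=(1-x_p)x^0_q+x_px^1_q$. This fixes $q$ or contracts it with $p$. If $q$ is labeled only in $\mathbf x^i$, optionally add the *directed constraint* $C\,[x_p=i]\,[x_q\ne x^i_q]$, with any $C\ge0$.

A *run* begins with a labeling step and follows every probe with another one. The order of probes and the choice of directed constraints are arbitrary. A *pass* is a part of a run that probes every node remaining at its end. The run *solves* $E$ if $\mathcal V'$ becomes empty. Rules that compare a lower bound with the energy of a known labeling are not part of this definition.

The operations preserve the global minima and their value [20, Prop. 1′]. We also have

**[P4]** *$\bar E'(\mathbf z)\ge\bar E(f(\mathbf z))$ for all $\mathbf z\in[0,1]^{\mathcal V'}$.*

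Indeed, a directed constraint has non-negative LP value. After a substitution, any feasible LP point extends to one for the previous energy with the same objective.

### 2.3. Convex Relaxations

The *Sherali–Adams relaxation* with cluster size $k$ minimizes the expected energy over consistent distributions on sets of at most $k$ nodes. The *Lasserre bound* of level $d$ is the largest $c$ such that $E-c$ equals, on $\{0,1\}^{\mathcal V}$, a sum of squares of polynomials of degree at most $d$.

For general relaxations we use the model of [5]. An *LP relaxation of size $s$* consists of a set defined by $s$ linear inequalities and any equations, together with a point of this set for each labeling. Each energy is represented by an affine function that takes the correct values at these points. The bound is the infimum of this function over the set. An *SDP relaxation of size $s$* uses an $s\times s$ linear matrix inequality instead. The set and the points do not depend on the energy.

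The non-negative rank of a matrix is the least number of non-negative rank-one matrices that sum to it. Its psd rank is the least $s$ for which its entries can be written as $\mathrm{tr}(P_aQ_b)$ with positive semidefinite $s\times s$ matrices. We use the factorization theorem [5]:

**[P5]** *If an LP (SDP) relaxation of size $s$ gives a bound of at least $c$ on each energy of a family, then the matrix with entries $E(\mathbf x)-c$ has non-negative (psd) rank at most $s+1$.*

## 3. The Power of Probing

Sec. 3.1 constructs the energies, and Sec. 3.2 shows that they are hard for convex relaxations. Sec. 3.3 introduces subspace labelings. The longer proofs are in the appendices.

### 3.1. Energies Solved in Every Order

We use $2n+4$ binary variables $h,r_1,r_2,r_3$ and $u_j,v_j$ for $j\in[n]$. Let $L=1000$ and $M=2((n+1)L+8)$. For $A\subseteq[n]$ let $K=\{u_j: j\in A\}\cup\{r_1,r_2,r_3\}$, and define

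$$\begin{aligned}E_A={}&L\sum_{\{p,q\}\subseteq K}pq\;-\;L\sum_{j\in A}v_j\;-\;(L+1)h\;-\;3r_1-2r_2-2r_3\\&+M\Big[\sum_{j\in[n]}\big(v_j(1-u_j)+v_jh\big)+\sum_{j\notin A}u_jh\Big].\end{aligned}\tag{3}$$

The first sum is over pairs of distinct variables. We call the terms of weight $M$ *hard*.

**Other graphs** Energy (3) can be placed on any graph $\mathcal G$ with a $K_{2n+4}$ minor. Assign to the variables disjoint, connected, pairwise adjacent sets of nodes, and call these nodes *copies* of the variable. Put each term of (3) on one suitable node or edge. Add hard terms $M|x_p-x_q|$ along a spanning tree of each set, and $Mx_p$ at each unused node. From now on $E_A$ denotes this energy. Its terms have integer weights of magnitude $O(n)$.

On a complete graph we can take $n=\lfloor N/2\rfloor-2$. On an 8-connected square grid we can take $n=\Omega(\sqrt N)$. To see this, consider the diagonals $\{i-j=2a\}$ and the antidiagonals $\{i+j=2b+1\}$ for $1\le a,b\le 2n+4$. They are disjoint paths, and within a square of side $O(n)$ every diagonal touches every antidiagonal. Merge the two paths with $a=b$ to obtain the sets.

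**Theorem 1.** *Every run of QPBOP solves every $E_A$ within two passes. The minimum of $E_A$ is $-L-4$.*

The proof is in Appendix A, and the idea is as follows. If $j\in A$ and $u_j=1$, the other rewards $-Lv_{j'}$ are cancelled by the pairwise terms. QPBO then prefers $h$ to $v_j$ and sets $v_j=0$. If $u_j=0$, a hard term gives $v_j=0$. So probing $u_j$ removes $v_j$. When all these nodes are gone, a probe at $r_2$ finishes the problem. The main work is to show that no other deduction can interfere.

### 3.2. Lower Bounds for Relaxations

For $B\subseteq[n]$ let $\mathbf x^B$ be the labeling with $u_j=v_j=[j\in B]$ on all copies, and 0 elsewhere. It pays no hard term. With $t=|A\cap B|$ its energy is $L\binom t2-Lt$, so

$$E_A(\mathbf x^B)-\min E_A=L\,g(|A\cap B|)+4,\qquad g(t)=\tfrac12(t-1)(t-2).\tag{4}$$

**Theorem 2.** *There is a constant $c>0$ such that the following holds for every $\varepsilon>0$ and all sufficiently large $n$. On any graph with a $K_{2n+4}$ minor, each relaxation below gives a bound smaller than $\min E_A-1$ for some $A$:*

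*(a) Sherali–Adams with cluster size $2\le k\le0.99n$;*

*(b) any LP relaxation of size at most $2^{cn}$;*

*(c) Lasserre at level $d<\sqrt{n-1}/5$;*

*(d) any SDP relaxation of size at most $2^{n^{1/2-\varepsilon}}$.*

*In (a) and (c) one can take $A=[n]$.*

Part (d) comes from a bound on the matrix

$$S_n(A,B)=g(|A\cap B|)+\eta,\qquad \eta=5/L=1/200 .$$

**Proposition 3.** *The psd rank of $S_n$ is at least $2^{n^{1/2-o(1)}}$.*

Both statements are proved in Appendix B. The exponent $1/2$ is optimal for this matrix. Indeed, the function $g(b_1+\dots+b_n)$ has a sum-of-squares certificate of degree $O(\sqrt n\log n)$ [13], which gives psd rank $2^{O(\sqrt n\log^2n)}$. Adding a positive constant raises psd rank by at most one. Hence the matrix $(|A\cap B|-1)(|A\cap B|-2)$, whose psd rank was asked for by T. Lee [1, Problem 3], has psd rank $2^{n^{1/2\pm o(1)}}$.

**Why the triplet intuition fails** A probe is justified by the map that overwrites $\mathbf y$ with $\mathbf x^{y_p}$. This map never increases the energy, and it has degree two. But the probes are applied one after another, and the composition of $n$ such maps can have degree of order $n$.

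### 3.3. Subspace Labelings

A *subspace labeling* $X$ assigns to each node a subspace $X_p\subseteq\mathbb R^D$, for a common $D\ge1$. Let $\Pi_p$ be the orthogonal projector onto $X_p$, and write $|W|=\dim W/D$ for a subspace $W$. Define

$$\mu^-_{pq}=|X_p\cap X_q|,\qquad \mu^+_{pq}=\mathrm{rank}(\Pi_p\Pi_q)/D=|X_p|-|X_p\cap X_q^\perp| .$$

Then $\mu^-_{pq}\le\mu^+_{pq}$. We charge each edge for the worse of the two values:

$$\hat E(X)=\theta_0+\sum_p\theta_p|X_p|+\sum_{(p,q)}\max\big(\theta_{pq}\mu^-_{pq},\,\theta_{pq}\mu^+_{pq}\big),\qquad \mathrm{Sub}(E)=\inf_{D,X}\hat E(X).$$

For $D=1$ these are ordinary labelings with their energies, so $\mathrm{Sub}(E)\le\min E$.

In the other direction, put $z_p=|X_p|$ and $\mu_{pq}=\mathrm{tr}(\Pi_p\Pi_q)/D$. Then $\mu_{pq}\in[\mu^-_{pq},\mu^+_{pq}]$, and this interval lies inside (2). These numbers also form the normalized Gram matrix of $I$ and the $\Pi_p$. Hence both the roof dual bound and the level-1 Lasserre bound are at most $\mathrm{Sub}(E)$.

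**Theorem 4.** *Let $E'$ be any energy reached in a run of QPBOP on $E$. Then $\mathrm{Sub}(E')\le\mathrm{Sub}(E)$. In particular, the roof dual and level-1 Lasserre bounds of $E'$ are at most $\mathrm{Sub}(E)$. If some run solves $E$, then $\mathrm{Sub}(E)=\min E$.*

The proof is in Appendix C. We do not claim that $\mathrm{Sub}(E)$ can be computed efficiently. Its use is that a single subspace labeling can certify the failure of all runs.

**An obstruction** Cabello, Estebaranz and García-Alcaine [6] found 18 vectors in $\mathbb R^4$ and 9 orthogonal bases formed from them, with each vector in exactly two of the bases. Take a node for each vector and let

$$E_{\rm KS}(\mathbf x)=\sum_{\text{bases }T}\Big(\sum_{p\in T}x_p-1\Big)^2 .$$

The nine inner sums have an even total, so they cannot all equal 1. Thus $\min E_{\rm KS}\ge1$.

**Corollary 5.** *Suppose that fixing some nodes of an energy $E$ leaves $E_{\rm KS}$. Then the roof dual bound is at most 0 throughout every run on $E$. If the fixed values agree with a global minimum of $E$, then no run solves $E$.*

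*Proof.* Give each of the 18 nodes the line spanned by its vector. Give each fixed node the subspace $0$ or $\mathbb R^4$, according to its value. Terms involving a fixed node then evaluate as they do after substitution.

Each basis contributes the polynomial $1-\sum x_p+2\sum_{p<q}x_px_q$, whose value is $1-4\cdot\frac14+0=0$. Hence $\mathrm{Sub}(E)\le0$, and Theorem 4 applies. Under the last assumption, $\min E=\min E_{\rm KS}\ge1$. □

## 4. Conclusions and Future Work

We showed that two passes of probing can solve energies on which every LP relaxation of subexponential size fails, as does every SDP relaxation of polynomial size. Probing is nevertheless limited by a relaxation in which labels are subspaces.

Three questions remain open. The first is whether some energies solved by probing need $\Omega(N)$ Lasserre levels. By [13], the function in (4) cannot show this. The second is whether the separation holds on 4-connected grids, which have no large clique minors. The third is how close the condition $\mathrm{Sub}(E)=\min E$ comes to being sufficient for probing to succeed once auxiliary nodes are allowed.

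## Appendix A: proof of theorem 1

Write $E=E_A$. Let $\mathbf y^0$ be the labeling with $h=1$ and all other variables 0. For $q\in K$, let $\mathbf y^q$ be obtained from $\mathbf y^0$ by setting $q=1$. In these labelings all copies agree and unused nodes are 0. Let $Y=\{\mathbf y^0\}\cup\{\mathbf y^q:q\in K\}$. The energies are

$$E(\mathbf y^0)=E(\mathbf y^{u_j})=-L-1,\qquad E(\mathbf y^{r_2})=E(\mathbf y^{r_3})=-L-3,\qquad E(\mathbf y^{r_1})=-L-4 .$$

Call a half-integral point *admissible* if all hard terms have LP value 0. This means that copies agree, unused nodes are 0, $v_j\le u_j$ and $v_j+h\le1$ for all $j$, and $u_j+h\le1$ for $j\notin A$.

**Lemma 6.** *Let $\mathbf z$ be half-integral.*

*(a) If $\bar E(\mathbf z)<0$, then $\mathbf z$ is admissible.*

*(b) If $\mathbf z$ is 1 at a copy of $q\in K$ and $\mathbf z\ne\mathbf y^q$, then $\bar E(\mathbf z)>E(\mathbf y^q)$.*

*(c) If $\mathbf z$ is 0 at a copy of $r_2$ and at a copy of each $v_j$ with $j\in A$, and $\mathbf z\ne\mathbf y^{r_1}$, then $\bar E(\mathbf z)>E(\mathbf y^{r_1})$.*

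*(d) The only labelings with energy below $-L-1$ are $\mathbf y^{r_1},\mathbf y^{r_2},\mathbf y^{r_3}$.*

*Proof.* (a) A hard term with positive LP value contributes at least $M/2$. The negative terms contribute at least $-(n+1)L-8=-M/2$, and all other terms are non-negative. In the remaining parts we may therefore assume admissibility.

(b) Each $p\in K-\{q\}$ contributes $Lp$ through its edge to $q$. If $p=u_j$, this covers the term $-Lv_j$. If $p=r_i$, it covers the unary term of $p$, strictly when $p>0$.

The negative terms left are the unary term of $q$, the term $-(L+1)h$, and $-Lv_j$ if $q=u_j$. Since $v_j+h\le1$, the last two sum to at least $-L-h$. Thus $\bar E(\mathbf z)\ge E(\mathbf y^q)$, and equality requires $h=1$. In that case all $v_j$ vanish, and so do the $u_j$ with $j\notin A$. Each $p\in K-\{q\}$ then contributes a positive multiple of its value, so it vanishes too.

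(c) We have

$$\bar E(\mathbf z)\ge-(L+1)-3r_1-2r_3+L\max(0,r_1+r_3-1)\ge-L-3-r_1 .$$

This settles the case $r_1<1$. If $r_1=1$, apply (b).

(d) Consider such a labeling. By (b), $u_j=0$ for all $j\in A$, and hence $v_j=0$ for these $j$. To have energy below $-L-1$, it must have $h=1$ and exactly one $r_i$ equal to 1. Admissibility sets the other variables to 0. □

Part (d) shows that $\mathbf y^{r_1}$ is the unique global minimum.

**Intact states** Call a state *intact* if every $\mathbf y\in Y$ satisfies $f(\mathbf y|_{\mathcal V'})=\mathbf y$ and $E'(\mathbf y|_{\mathcal V'})=E(\mathbf y)$. The initial state is intact. In an intact state we identify each $\mathbf y\in Y$ with its restriction. We need three facts about such states.

(i) *$\mathcal V'$ contains a copy of every $q\in K$.* A copy of $q$ is not constant on $Y$, so it is not fixed. The only nodes equal or opposite to it throughout $Y$ are the copies of $q$.

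(ii) *If $p\in\mathcal V'$ is a copy of $q\in K$, then $\mathbf y^q$ is the unique minimizer of $\bar E'$ among half-integral points with $z_p=1$.* This follows from [P4] and Lemma 6(b). By [P1], $\mathrm{QPBO}(E'[p\leftarrow1])$ is the complete labeling $\mathbf y^q$.

(iii) *The half-integral point $\mathbf z^*=\frac12(\mathbf y^{r_1}+\mathbf y^{r_2}+\mathbf y^{r_3}-\mathbf y^0)$ satisfies $\bar E'(\mathbf z^*)<-L-4$.* Form the same signed combination of the four point masses. On any two nodes, at least one $\mathbf y^{r_i}$ agrees with $\mathbf y^0$ and cancels the negative mass. So all pairwise marginals are probability distributions, and they give a feasible LP point. By linearity its objective is $-L-1-\frac72$.

**Lemma 7.** *An operation applied to an intact state either leaves it intact, or is a probe for which both $\mathbf x^0$ and $\mathbf x^1$ are complete.*

*Proof.* Let $\mathbf x$ be a partial labeling computed by the operation, under the condition $x_p=i$ in the case of a probe. Call $\mathbf y\in Y$ *relevant* if it satisfies this condition. In a labeling step every $\mathbf y\in Y$ is relevant. If each such $\mathbf x$ agrees with all its relevant labelings, the state stays intact.

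Otherwise some relevant $\mathbf y$ disagrees with $\mathbf x$. Overwrite it by $\mathbf x$ to obtain $\mathbf w$. By [P4] and [P2],

$$E(f(\mathbf w))\le E'(\mathbf w)<E(\mathbf y)\le-L-1 .$$

By Lemma 6(d), $\mathbf w=\mathbf y^r\ne\mathbf y$ for some $r\in\{r_1,r_2,r_3\}$.

Take a copy of $r$ in $\mathcal V'$. It is 0 in $\mathbf y$ and 1 in $\mathbf w$, so $\mathbf x$ labels it 1. By [P1], every half-integral minimizer of the LP solved for $\mathbf x$ is 1 there. Since $\mathbf y^r$ is feasible for this LP, (ii) shows that it is the only such minimizer. Hence $\mathbf x$ is complete, and the LP value is at least $-L-4$.

By (iii), $\mathbf z^*$ cannot be feasible for this LP. So the operation is a probe, and $z^*_p\ne i=y^r_p$. The points $\mathbf z^*$ and $\mathbf y^r$ differ only at copies of $r_1,r_2,r_3$, so $p$ is such a copy. The distinct labelings $\mathbf y$ and $\mathbf y^r$ both equal $i$ at $p$, and only one member of $Y$ equals 1 there. Thus $i=0$. The labeling $\mathbf x^1$ is complete by (ii). □

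A probe with two complete labelings leaves only the node $p$. The global minimum is unique and is preserved, so the next labeling step solves $E$. It remains to show that such a probe occurs within two passes. Suppose it does not. Then all states in these passes are intact.

Let $j\in A$. By (i), the first pass probes a copy of $u_j$. With label 1, the result is $\mathbf y^{u_j}$, in which $v_j=0$. With label 0, the point $\mathbf y^0$ is feasible and has negative energy. By [P4] and Lemma 6(a), every half-integral minimizer $\mathbf z$ then has $f(\mathbf z)$ admissible, so $f(\mathbf z)$ vanishes on the copies of $v_j$.

Thus any node of $\mathcal V'$ on which a copy of $v_j$ depends gets the same label in both cases. Such a node is not the probed one, because $v_j$ is constant on $Y$. After this probe all copies of $v_j$ are fixed to 0.

The second pass probes a copy of $r_2$. With label 1 the result is complete by (ii). With label 0 it is the complete labeling $\mathbf y^{r_1}$, by [P4], Lemma 6(c) and [P1]. This is a contradiction. □

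## Appendix B: proofs of theorem 2 and proposition 3

For $\mathbf b\in\{0,1\}^m$ let $|\mathbf b|$ be its number of ones. The next lemma is a form of the degree bounds in [11, 15], proved by the polynomial method of [17].

**Lemma 8.** *Let $m\ge2$, and let $\psi$ be a sum of squares of polynomials of degree at most $d$ on $\{0,1\}^m$. Suppose that $\sqrt{\psi(\mathbf 0)}\ge0.9$, that $\sqrt{\psi(\mathbf b)}\le0.1$ for $|\mathbf b|\in\{1,2\}$, and that $\sqrt{\psi(\mathbf b)}\le2|\mathbf b|$ for $\mathbf b\ne\mathbf 0$. Then $d\ge\sqrt{m-1}/5$.*

*Proof.* Write $\psi=\|\mathbf a\|^2$, where $\mathbf a$ is a vector of polynomials of degree at most $d$. The average of $\langle\mathbf a(\mathbf b),\mathbf a(\mathbf 0)\rangle/\psi(\mathbf 0)$ over $|\mathbf b|=t$ is a polynomial $\varphi(t)$ of degree at most $d$, with $\varphi(0)=1$. By Cauchy–Schwarz, $|\varphi(1)|,|\varphi(2)|\le\frac19$ and $|\varphi(t)|\le3t$ for $t\in[m]$.

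The polynomial $\chi(t)=(1-\varphi(t))/t$ therefore satisfies $|\chi(t)|\le4$ for $t\in[m]$, and $\chi(1)-\chi(2)\ge\frac89-\frac59=\frac13$. Let $\gamma\ge\frac13$ be the maximum of $|\chi'|$ on $[1,m]$. On this interval $|\chi|\le4+\gamma/2$. Markov's inequality for polynomials gives $\gamma\le d^2(8+\gamma)/(m-1)$. Hence $d^2\ge(m-1)/25$. □

**Proof of Theorem 2.** (a) Let $A=[n]$. On any set of at most $k$ indices, let each index be the only member of $B$ with probability $1/k$. With the remaining probability, let none belong to $B$. These distributions are consistent. Through $\mathbf x^B$ they give a feasible point with objective $-Ln/k<-L-5$.

(c) Let $A=[n]$, and suppose the bound is at least $\min E_A-1$. Substitute $\mathbf x^B$, which is affine in the indicator vector $\mathbf b$ of $B$. By (4), $g(|\mathbf b|)+\eta$ is a sum of squares of polynomials of degree at most $d$. Lemma 8 applies.

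(b), (d) Suppose the bound is at least $\min E_A-1$ for all $A$. By (4) and [P5], $S_n$ has non-negative rank, respectively psd rank, at most $s+1$. Part (d) follows from Proposition 3.

For (b) we use [4, Theorem 5]. It states that, for fixed $\rho\ge1$, a non-negative matrix indexed by subsets of $[n]$ has non-negative rank $2^{\Omega(n)}$ if it equals $\rho$ on disjoint pairs and $\rho-1$ on pairs meeting in one element. The matrix $S_n$ has this form with $\rho=1+\eta$. □

**Proof of Proposition 3.** We use two known results.

- [7, Cor. 6.8] A matrix with entries in $[0,\Delta]$ and psd rank at most $s$ has a factorization of order $s$ with operator norms $\|P_a\|\le1$ and $\|Q_b\|\le s\Delta$.
- [12, Lemma 3.3] There is an absolute constant $\kappa$ with the following property. Let $Q$ map a Boolean cube to positive semidefinite $s\times s$ matrices. Let $0<\sigma<\frac12$, and let $d\ge2$ be an integer. Let $TQ(\xi)$ be the expectation of $Q$ after each bit of $\xi$ is flipped independently with probability $\sigma$. Then $TQ=GG^\top$ for a matrix-valued function $G$ whose Fourier coefficients satisfy

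$$\sum_\alpha|\alpha|^d\|\hat G(\alpha)\|_F^2\le s\,\max_\xi\|Q(\xi)\|\,\big(\kappa d\log^2d/\sigma\big)^d.\tag{5}$$

The lemma in [12] has the larger denominator $\log(1/(1-2\sigma))$. We combine it with a random restriction, as in [12, 14], and with random masks, as in [23]. The masks make the approximation error small at every point, which is what Lemma 8 requires.

*A submatrix.* For large $m$ put

$$\ell=\lceil\sqrt{\log_2m}\,\rceil,\quad\sigma=4^{-\ell},\quad\Lambda=\lceil4e\kappa\log^2m/\sigma\rceil,\quad d=\lceil\sqrt{m-1}/5\rceil-1 .$$

Since $\Lambda2^\ell=2^{O(\sqrt{\log m})}$, we can choose $m=n^{1-o(1)}$ with $m\Lambda2^\ell\le n$. Identify part of $[n]$ with $[m]\times[\Lambda]\times\{0,1\}^\ell$.

A column is specified by an array $\xi$ of blocks $\xi_{ij}\in\{0,1\}^\ell$, and is the set $B=\{(i,j,\xi_{ij})\}$. A row is specified by pointers $\pi_i\in[\Lambda]$ and masks $w_i\in\{0,1\}^\ell$, and is the set $A=\{(i,\pi_i,w_i)\}$. Then $|A\cap B|$ counts the $i$ with $\xi_{i\pi_i}=w_i$, so all entries of this submatrix are at most $m^2$.

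Let $s$ be the psd rank of $S_n$. Factor the submatrix as $\mathrm{tr}(P_{\pi,w}Q(\xi))$ with $\|P_{\pi,w}\|\le1$ and $\|Q(\xi)\|\le sm^2$. Take $G$ as in (5).

*A noisy version of $g$.* Choose $\pi$ and $\xi$ uniformly, and set $w_i=\xi_{i\pi_i}$. Call the blocks $(i,\pi_i)$ *selected*. For $\mathbf b\in\{0,1\}^m$, obtain $\xi^{\mathbf b}$ from $\xi$ by complementing each selected block with $b_i=0$. Define

$$\psi_0(\mathbf b)=\mathbb E\,\|P_{\pi,w}^{1/2}G(\xi^{\mathbf b})\|_F^2=\mathbb E\,g(t)+\eta .$$

Here $t$ is a sum of $m$ independent bits. Bit $i$ has mean $(1-\sigma)^\ell=1-o(1)$ if $b_i=1$, and mean $\sigma^\ell\le m^{-2}$ if $b_i=0$.

The sum $Z$ of the bits of the second kind has $\mathbb EZ^2=o(1)$, uniformly in $\mathbf b$. For $\mathbf b\neq\mathbf 0$ we have $g(t)\le(|\mathbf b|+Z)^2$. For $|\mathbf b|\le2$ we have $t=|\mathbf b|$ with probability $1-o(1)$. Consequently

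$$\psi_0(\mathbf 0)\ge1-o(1),\qquad\psi_0(\mathbf b)=\eta+o(1)\ \text{ for }|\mathbf b|\in\{1,2\},\qquad\psi_0(\mathbf b)\le2|\mathbf b|^2\ \text{ for }\mathbf b\ne\mathbf 0.\tag{6}$$

*Truncation.* Let $G_\pi$ consist of the Fourier terms of $G$ whose sets $\alpha$ meet at most $d$ selected blocks. For fixed $\pi$ and $\xi$, the map $\mathbf b\mapsto G_\pi(\xi^{\mathbf b})$ has degree at most $d$, and $P_{\pi,w}$ does not depend on $\mathbf b$. So

$$\psi(\mathbf b)=\mathbb E\,\|P_{\pi,w}^{1/2}G_\pi(\xi^{\mathbf b})\|_F^2$$

is a sum of squares of polynomials of degree at most $d$.

A given $\alpha$ meets at least $d$ selected blocks with probability at most $\binom{|\alpha|}d\Lambda^{-d}\le(e|\alpha|/(d\Lambda))^d$. For fixed $\pi$ and $\mathbf b$, the array $\xi^{\mathbf b}$ is uniform. The triangle inequality, Parseval's identity and (5) now give, for every $\mathbf b$,

$$\big(\sqrt{\psi(\mathbf b)}-\sqrt{\psi_0(\mathbf b)}\big)^2\le\mathbb E\,\|(G-G_\pi)(\xi^{\mathbf b})\|_F^2\le s^2m^2\Big(\frac{e\kappa\log^2d}{\sigma\Lambda}\Big)^d\le s^2m^24^{-d}.$$

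If $sm2^{-d}\le0.01$, then by (6) the function $\psi$ satisfies the hypotheses of Lemma 8 for large $m$. This contradicts $d<\sqrt{m-1}/5$. Hence $s>2^d/(100m)=2^{n^{1/2-o(1)}}$. □

## Appendix C: proof of theorem 4

Write $X_p^1=X_p$ and $X_p^0=X_p^\perp$. We use three properties of $\hat E$.

- *Flipping.* Replacing $x_q$ by $1-x_q$ and $X_q$ by $X_q^\perp$ preserves the value. Indeed, the interval $[\mu^-_{pq},\mu^+_{pq}]$ becomes $[\,|X_p|-\mu^+_{pq},\,|X_p|-\mu^-_{pq}]$.
- *Sums.* The value of a sum of energies is at most the sum of their values. Equality holds if no edge has coefficients of opposite signs in the summands.
- *Substitution.* If $X_q$ equals $0$, $\mathbb R^D$, $X_p$ or $X_p^\perp$, the corresponding substitution for $x_q$ does not increase the value. Each term keeps its value, and merging parallel terms is covered by the previous property.

The next lemma is the analogue of [P2] for subspaces.

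**Lemma 9.** *Let $\mathbf x=\mathrm{QPBO}(E[p\leftarrow i])$ and $W=X^i_p$, or let $\mathbf x=\mathrm{QPBO}(E)$ and $W=\mathbb R^D$. Let $U$ be the set of labeled nodes, excluding $p$ in the first case. Replacing $X_q^{x_q}$ by $X_q^{x_q}+W$ for all $q\in U$ does not increase $\hat E(X)$.*

*Proof.* By flipping, assume that $i=1$ and that $\mathbf x$ is zero on $U$. The operation then replaces $X_q$ by $X_q\cap W^\perp$ for $q\in U$. In the first case write

$$E=E[p\leftarrow1]+(1-x_p)\Big(\lambda_0+\sum_{q\ne p}\lambda_qx_q\Big).$$

In the second case the last part is absent.

Decompose $E[p\leftarrow1]$, or $E$ in the second case, by [P3]. Using $x_qx_r+x_q(1-x_r)=x_q$, we may assume that no edge meeting $U$ carries quadratic coefficients of both signs. Then $\hat E(X)$ is the sum of the values of the terms. Terms not involving $U$ do not change.

The rank of a product of two projectors cannot grow when either subspace shrinks. This handles the terms $x_q$ and $x_qx_r$, the terms $x_q(1-x_r)$ with $r\notin U$, and the terms $\lambda_q(1-x_p)x_q$ with $\lambda_q\ge0$. Two cases remain.

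- A term $\lambda_q(1-x_p)x_q$ with $\lambda_q<0$ has value $\lambda_q|X_q\cap W^\perp|$, which does not change.
- A term $x_q(1-x_r)$ with $q,r\in U$ has value $|X_q|-|X_q\cap X_r|$. This cannot grow, because $(X_q\cap W^\perp)/(X_q\cap X_r\cap W^\perp)$ embeds in $X_q/(X_q\cap X_r)$. □

It suffices to treat one operation. We turn any subspace labeling of the current energy into one of the next energy without increasing its value.

For a labeling step, Lemma 9 makes $X_q^{x_q}=\mathbb R^D$ for every labeled node $q$. We then substitute.

For a probe at $p$, apply Lemma 9 first with $i=1$ and then with $i=0$. The subspace $X_p$ does not change. There are three cases for a labeled node $q\ne p$.

- If $x^0_q=x^1_q$, then $X_q^{x^1_q}$ now contains both $X_p$ and $X_p^\perp$. So it equals $\mathbb R^D$, and $q$ can be fixed.
- If $x^0_q\ne x^1_q$, the first application makes $X_q^{x^1_q}\supseteq X_p$. The second intersects this subspace with $X_p$. So it equals $X_p$, and $q$ can be contracted with $p$.
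- If $q$ is labeled only in $\mathbf x^i$, then $X_q^{x^i_q}\supseteq X^i_p$. The directed constraint is charged the rank of a product of projectors onto orthogonal subspaces, which is 0.

Adding the directed constraints and making the substitutions therefore does not increase the value. This proves $\mathrm{Sub}(E')\le\mathrm{Sub}(E)$. If the run solves $E$, the final energy is the constant $\min E$, so $\min E\le\mathrm{Sub}(E)\le\min E$. □
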